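# Phase Transition and Optimal Shrinkage for Covariance Matrices with Many Spikes under Adversarial Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an $N\times N$ scatter matrix from $n$ elliptical samples, of which a fraction $\varepsilon$ has been replaced by an adversary who sees the population and the data. We assume that $N/n\to c$ and that the population is a rank-$r$ perturbation of the identity with finitely many known spike values, where $r\to\infty$ and $r=o(N)$. For spikes that stay supercritical after deletion of $\varepsilon n$ samples, we construct outliers that force the normalized Frobenius loss of every estimator to be asymptotically at least an explicit $D(c,\varepsilon)$. These outliers leave the law of the sample, averaged over the eigenvectors, exactly unchanged. An explicit eigenvalue shrinkage attains $D(c,\varepsilon)$ against all undetectable outliers. The same value is the smallest squared radius, on clean data, of a confidence ball valid under all contaminations. For unrestricted outliers and small $\varepsilon$, we deduce the minimax risk up to $O(\varepsilon)$, including its sharp $\sqrt\varepsilon$ term. We also locate the displaced Baik–Ben Arous–Péché threshold: nontrivial estimation of $r$ equal spikes of size $\ell$ begins at
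$$\ell^2/c=1+\big(4/\pi^2+o(1)\big)\,\varepsilon\log^2(1/\varepsilon).$$
The confidence radius and the estimator for unrestricted outliers use exhaustive search.

## 1. Introduction

In finance, genomics and array processing, covariance matrices are often estimated from a number $n$ of samples comparable to their dimension $N$. The sample covariance matrix is then inconsistent, and the usual remedy is to shrink its eigenvalues (Ledoit and Wolf, 2004). The theory is most complete for spiked populations. When $N/n\to c$, a population eigenvalue $1+\ell$ is reflected in the sample eigenvectors precisely when $\ell^2>c$ (Baik et al., 2005; Paul, 2007), and the best shrinkage is explicit (Donoho et al., 2018).

Real samples are also impulsive and contain outliers. For this reason Chen et al. (2011) and Pascal et al. (2014) combined shrinkage with the estimator of Tyler (1987). Couillet and McKay (2014) proved that, on clean elliptical data, both hybrids are asymptotically Ledoit–Wolf estimators of the normalized samples, and they found the optimal shrinkage. They left open what robust shrinkage achieves when outliers are present.

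Later random matrix studies analyze particular M-estimators under particular outlier or noise models (Morales-Jimenez et al., 2015; Couillet, 2015). The literature on worst-case contamination gives error bounds and minimax rates up to constants or logarithms (Xu et al., 2013; Chen et al., 2018; Abdalla and Zhivotovskiy, 2022; Diakonikolas and Kane, 2023; Ozminkowski et al., 2026). When $N/n\to c$ the error does not vanish, so such bounds determine neither the right shrinkage nor the phase transition.

This article studies the limits of all estimators under adversarial outliers, for spiked populations of rank $r$ with known spikes and $1\ll r\ll N$. We obtain three results.

- For each $\varepsilon$, and spikes with $(1-\varepsilon)\ell^2>c$, we construct outliers that no test can detect and compute the loss $D(c,\varepsilon)$ that they impose on every estimator.
- Under the same condition, we give a shrinkage rule and a data-driven bound on its loss. The bound is valid under every contamination and is asymptotically at most $D(c,\varepsilon)$ on clean data. Both the rule and the bound are therefore optimal.
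- For unrestricted outliers and $\varepsilon\to0$, we find the sharp leading correction to the minimax risk and to the phase transition. Deleting $\varepsilon n$ samples would move the critical value of $\ell^2/c$ by about $\varepsilon$. Replacing them moves it by $(4/\pi^2+o(1))\,\varepsilon\log^2(1/\varepsilon)$, for every $c$.

The closest results known to us concern other models. In community detection, an adversary can shift the recovery threshold (Moitra et al., 2016), while a sufficiently small fraction of corrupted nodes is tolerated above it (Ding et al., 2023). Canonne et al. (2023) showed that an adversary gains from seeing the data in mean testing. The size of confidence sets that remain valid under more contamination than is present is studied, for means, by Diakonikolas et al. (2026). Lemma 2 below is a variant of known resolvent equivalents for sketching (LeJeune et al., 2024).

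Section 2 states the main theorems, and Section 3 derives the minimax risk bounds and the phase transition. Section 4 concludes. Section 5 contains the proofs.

*General notations:* $\|\cdot\|$ is the spectral or Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. The number of positive eigenvalues of $M$ is $n_+(M)$, and $|Y|=(Y^{\sf T}Y)^{1/2}$. We write $Y\approx Y'$ if $\|Y-Y'\|\to0$ in probability. The Dirac mass at $x$ is $\boldsymbol\delta_x$. All matrices are real.

## 2. Main results

**Assumption 1 (Growth rates).** As $N\to\infty$, we have $N/n\to c\in(0,\infty)$, $r\to\infty$, $r/N\to0$ and $m/n\to1-\varepsilon$, with $\varepsilon\in(0,1)$.

**Assumption 2 (Population model).** The clean samples are $x_i^\circ=\sqrt{\tau_i}\,z_i$. The $\tau_i>0$ are arbitrary, and $z_1,\dots,z_n$ are independent $\mathcal N(0,C)$ vectors with
$$C=I_N+\sum_{j=1}^K\ell_jV_jV_j^{\sf T}.$$
The unknown matrix $V=[V_1,\dots,V_K]\in\mathbb R^{N\times r}$ has orthonormal columns. The values $\ell_1>\dots>\ell_K>0$ are fixed and known. The block $V_j$ has a known number $r_j$ of columns, and $r_j/r\to\pi_j>0$.

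**Assumption 3 (Contamination).** The observations $x_1,\dots,x_n$ satisfy $x_i=x_i^\circ$ for at least $m$ indices. Otherwise they are an arbitrary randomized function of $V$, $(z_i)$ and $(\tau_i)$.

The loss of an estimator $\tilde C$ is $L(\tilde C)=\|\tilde C-C\|_F^2/r$.

Put $a=1/c$ and $\alpha=(1-\varepsilon)/c$. For $\beta>0$ let $e_\beta=(1+\sqrt\beta)^2$, and let $\mu_\beta$ be the Marchenko–Pastur law
$$\mu_\beta(dx)=(1-\beta)_+\boldsymbol\delta_0+\frac{\sqrt{[(e_\beta-x)(x-(1-\sqrt\beta)^2)]_+}}{2\pi x}\,dx .$$
For $\beta\ell^2>1$, the classical spike location and squared eigenvector overlap are
$$\lambda_\beta=(1+\ell)\Big(\beta+\frac1\ell\Big),\qquad\theta_\beta=\frac{\beta\ell^2-1}{\ell(\beta\ell+1)} .$$
For $\alpha\ell^2>1$, set $\Delta=\varepsilon(a\ell-1/\ell)$ and
$$J=\Big(1+\frac1\ell\Big)\int\sqrt{\frac{\Delta}{\lambda_\alpha+\Delta-x}}\;\frac{\mu_\alpha(dx)}{\lambda_\alpha-x},\qquad\gamma=\frac{(\theta_\alpha-J)_+}{\sqrt{\theta_a}} .\tag{1}$$
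An additional index $j$ denotes evaluation at $\ell=\ell_j$. Finally,
$$D(c,\varepsilon)=\sum_{j=1}^K\pi_j\ell_j^2\,(1-\gamma_j^4).$$

**Theorem 1 (Invisible outliers).** *Let Assumptions 1 and 2 hold with $(1-\varepsilon)\ell_K^2>c$. Take $\tau_i=1$ and $V$ uniformly distributed. There is a contamination satisfying Assumption 3 with the following properties.*

1. *The observed sample has exactly the same law as the clean sample.*
2. *For every estimator $\tilde C$ and every $t>0$, $\;P(L(\tilde C)\ge D(c,\varepsilon)-t)\to1$.*
3. *For every data-dependent orthogonal projection $\tilde\Pi$ of rank $r_j$ and every $t>0$, $\;P(\operatorname{tr}(\tilde\Pi V_jV_j^{\sf T})/r_j\le\gamma_j^2+t)\to1$.*

*Proof.* See Section 5.2.

We now describe the matching estimator. For $S\subset\{1,\dots,n\}$ let
$$A_S=\sum_{i\in S}\frac{x_ix_i^{\sf T}}{\|x_i\|^2},\qquad A=A_{\{1,\dots,n\}},$$
where null vectors are omitted. Define $\eta(\lambda_a(\ell))=\ell\,\gamma(\ell)^2$ when $\alpha\ell^2>1$, and $\eta=0$ elsewhere. The estimator is
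$$\hat C=I_N+\eta(A).$$
At $\varepsilon=0$ this formula gives the Frobenius rule of Donoho et al. (2018). For $\varepsilon>0$,
$$J\ge(1-\theta_\alpha)\sqrt{\Delta/(\lambda_\alpha+\Delta)},\tag{2}$$
so $\gamma=0$ when $\alpha\ell^2$ is close to $1$. Hence $\eta$ is locally Lipschitz and vanishes on a neighborhood of $[0,e_a]$.

To bound the loss of $\hat C$ from the data, set
$$q_j(x)=\Big(\frac{\Delta_j}{\theta_{a,j}\,(\lambda_{\alpha,j}+\Delta_j-\min(x,e_\alpha))}\Big)^{1/2}.$$
Choose disjoint compact intervals $U_j\subset(e_\alpha,\infty)$ with $\lambda_{\alpha,j}$ in their interiors. Let $h_j=\sqrt{\theta_{a,j}}$ on $U_j$ and $h_j=-1/q_j$ elsewhere. Choose also Lipschitz functions $0\le\chi_j\le1$, equal to $1$ near $\lambda_{a,j}$, with disjoint compact supports in $(e_a,\infty)$. Put
$$\hat D=\frac1r\Big[\sum_jr_j\ell_j^2+\|\eta(A)\|_F^2-2\sum_j\ell_j\gamma_j\min_{|S|=m}\operatorname{tr}\big(\eta(A)\chi_j(A)h_j(A_S)\big)\Big].$$

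**Theorem 2 (Certified shrinkage).** *Let Assumptions 1–3 hold with $(1-\varepsilon)\ell_K^2>c$, and let $t>0$. The following hold uniformly in $V$ and $(\tau_i)$.*

1. *$P(L(\hat C)\le\hat D+t)\to1$, uniformly over contaminations.*
2. *If no sample is replaced, $P(\hat D\le D(c,\varepsilon)+t)\to1$.*

*Proof.* See Section 5.3.

Formula (1) has a geometric meaning. Expand a population eigenvector and the corresponding eigenvector of $A$ in the eigenbasis of the uncorrupted samples. If the data look clean, the spectral measures of both vectors are prescribed. The adversary can still make their bulk components point in opposite directions at each spectral level. The term $J$ is the cost of this opposition.

Call a contamination *undetectable* if, for uniform $V$, the law of the observed sample is contiguous with respect to that of the clean sample.

**Corollary 1 (Exact optimality).** *In the setting of Theorem 2, let $t>0$.*

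1. *Under every undetectable contamination, $P(L(\hat C)\le D(c,\varepsilon)+t)\to1$. No estimator has this property, for all $t$, with a smaller constant.*
2. *Suppose that $\liminf_N\inf P(L(\tilde C)\le\tilde D)\ge1-\xi$ for a pair of statistics $(\tilde C,\tilde D)$, where the infimum is over $V$, $(\tau_i)$ and contaminations. Then $\liminf_NP(\tilde D\ge D(c,\varepsilon)-t)\ge1-\xi$ on clean Gaussian data with uniform $V$.*

*Proof.* Contiguity transfers part 2 of Theorem 2 to every undetectable contamination, and part 1 then bounds the loss. Both lower bounds follow from Theorem 1, under whose contamination every statistic has its clean law. ∎

The damage is much larger than that of losing $\varepsilon n$ samples. Take $c=1$, $\ell=2$ and $\varepsilon=0.05$. The squared overlap is $\theta_a=0.50$ on clean data and $\theta_\alpha\simeq0.48$ after deletion. The Jensen and Cauchy–Schwarz inequalities applied to (1) give $0.30<\gamma^2<0.33$.

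Theorems 1 and 2 of Couillet and McKay (2014) also apply to the contaminated sample of Theorem 1, since its law is clean. Both Tyler-type shrinkage estimators are then asymptotically affine functions of $A$. They offer no more protection against these outliers than normalization alone.

## 3. Application to minimax shrinkage

We now allow all contaminations, detectable or not. Define
$$\mathcal R_N=\inf_{\tilde C}\ \sup\ {\rm E}\,L(\tilde C),$$
where the supremum is over $V$, $(\tau_i)$ and the contaminations of Assumption 3.

**Proposition 1 (Minimax risk).** *Let Assumptions 1–3 hold with $(1-2\varepsilon)\ell_K^2>c$. Then*
$$D(c,\varepsilon)\le\liminf_N\mathcal R_N\le\limsup_N\mathcal R_N\le D\Big(\frac c{1-\varepsilon},\frac\varepsilon{1-\varepsilon}\Big).$$
*For fixed $c$ and fixed spikes with $\ell_K^2>c$, both bounds equal, as $\varepsilon\to0$,*
$$\sum_j\pi_j\ell_j^2(1-\theta_{a,j}^2)+4\sqrt\varepsilon\sum_j\pi_j\ell_j(1+\ell_j)\,\theta_{a,j}^{3/2}\sqrt{a\ell_j+1}\int\frac{\mu_a(dx)}{(\lambda_{a,j}-x)^{3/2}}+O(\varepsilon).$$

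*Proof.* See Section 5.4.

The last integral diverges logarithmically as the spike approaches the spectral edge. This divergence determines the new threshold. For $K=1$, the trivial estimator $I_N$ has loss $\ell^2$.

**Theorem 3 (Phase transition).** *Let Assumptions 1–3 hold with $K=1$ and $\ell_1=\ell$. For every $t\in(0,4/\pi^2)$ there is $\varepsilon_0=\varepsilon_0(c,t)>0$ such that, for all $\varepsilon<\varepsilon_0$ and $\ell>0$,*
$$\frac{\ell^2}c\le1+\Big(\frac4{\pi^2}-t\Big)\varepsilon\log^2\frac1\varepsilon\quad\Longrightarrow\quad\mathcal R_N\to\ell^2,$$
$$\frac{\ell^2}c\ge1+\Big(\frac4{\pi^2}+t\Big)\varepsilon\log^2\frac1\varepsilon\quad\Longrightarrow\quad\limsup_N\mathcal R_N<\ell^2 .$$

*Proof.* See Section 5.5.

## 4. Concluding remarks

For populations with many spikes and small $\varepsilon$, the leading cost of contamination comes from outliers that leave the law of the sample unchanged. They cannot be identified from the data. The optimal response to them is stronger shrinkage, by the amount given in (1).

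Several questions remain open. At fixed $\varepsilon$, our results are exact for undetectable outliers and for confidence balls, but the unrestricted minimax risk is only bracketed. The estimator $\hat C$ needs one eigendecomposition and no knowledge of the spikes. By contrast, $\hat D$ and the estimator behind Proposition 1 use the spikes and enumerate subsets, and we do not know whether the threshold is attainable in polynomial time. Finally, the proofs use $r\to\infty$ to control all subsets at once and $r=o(N)$ to obtain a Gaussian posterior. Fixed rank and general spectra are not covered.

## 5. Proofs

We use the Marchenko–Pastur theorem and the convergence of the largest eigenvalue of a white Wishart matrix (Bai and Silverstein, 2010). We also use Gaussian concentration and the Efron–Stein inequality (Boucheron et al., 2013), and two further inequalities.

- If $\nu'$ is Gaussian with covariance at most $s^2I$, then $W_2(\nu,\nu')^2\le2s^2\,{\rm KL}(\nu\|\nu')$ (Talagrand, 1996).
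- For matrices of the same size, $\||Y|-|Y'|\|_F\le\sqrt2\,\|Y-Y'\|_F$ (Araki and Yamagami, 1981).

### 5.1. Some preliminaries

Let $B_S=\frac1N\sum_{i\in S}z_iz_i^{\sf T}$ and $B=B_{\{1,\dots,n\}}$. A matrix of the form $\operatorname{diag}(b_jI_{r_j})$ is called *block scalar*. Define
$$\nu_\beta=\theta_\beta\boldsymbol\delta_{\lambda_\beta}+\Big(1+\frac1\ell\Big)\frac{\mu_\beta(dx)}{\lambda_\beta-x},\qquad\sigma(dx)=\frac{\Delta\,\nu_\alpha(dx)}{\theta_a(\lambda_\alpha+\Delta-x)} .$$
With $k_j(x)^2=(1+1/\ell_j)/(\lambda_{\alpha,j}-\min(x,e_\alpha))$, these read
$$\nu_{\alpha,j}=\theta_{\alpha,j}\boldsymbol\delta_{\lambda_{\alpha,j}}+k_j^2\mu_\alpha,\qquad\sigma_j=\frac{\theta_{\alpha,j}}{\theta_{a,j}}\boldsymbol\delta_{\lambda_{\alpha,j}}+q_j^2k_j^2\mu_\alpha .$$
Since $\int q_jk_j^2\,d\mu_\alpha=J_j/\sqrt{\theta_{a,j}}$,
$$\int h_j^{-1}\,d\nu_{\alpha,j}=\int h_j\,d\sigma_j=\frac{\theta_{\alpha,j}-J_j}{\sqrt{\theta_{a,j}}} .\tag{3}$$

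We next compute Stieltjes transforms. For $z<0$ or $z>e_\beta$, let $G=\int(z-x)^{-1}\mu_\beta(dx)$ and $y=G/(1-G)$. The Marchenko–Pastur equation is
$$z=1/y+1+\beta+\beta y,$$
with $0<y<\beta^{-1/2}$ when $z>e_\beta$. Thus $y=1/(\beta\ell)$ at $z=\lambda_\beta$, and $z-\lambda_\beta=(1-\beta\ell y)(1-y/\ell)/y$. Partial fractions give
$$s(z):=\int\frac{\nu_\beta(dx)}{z-x}=\frac{1-(1+1/\ell)G}{z-\lambda_\beta}=\frac{y}{(1+y)(1-\beta\ell y)}=\Big(z-\frac{\beta(1+\ell)}{1-G}\Big)^{-1}.\tag{4}$$

Now take $\beta=\alpha$ and $p=1-\varepsilon$. At $z=\lambda_\alpha+\Delta$ we have $y=1/(a\ell)$, and therefore $1/s(z)=\varepsilon(a\ell+1)=\Delta/\theta_a$. For general $z$,
$$z-\lambda_\alpha-\Delta=\frac{(1-a\ell y)(1-py/\ell)}y,\qquad1-\frac{\Delta}{\theta_a}s(z)=\frac{(1-a\ell y)(1+py)}{(1+y)(1-\alpha\ell y)} .$$
The transform of $\sigma$ is the second expression divided by the first. Using $(1-\alpha\ell y)(1-py/\ell)=(1+\alpha y)(1+py)-py\lambda_a$, we obtain
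$$\int\frac{\sigma(dx)}{z-x}=\frac{y(1+py)}{(1+y)(1-\alpha\ell y)(1-py/\ell)}=\frac1{z-\psi\lambda_a},\qquad\psi=\frac p{1-\varepsilon G}.\tag{5}$$
In particular, $\nu_\beta$ and $\sigma$ are probability measures.

**Lemma 1 (Fixed subsets).**

(a) *Let $w$ be a fixed finite product of continuous functions of matrices $B_{S_1},B_{S_2},\dots$, for arbitrary deterministic subsets. Then $V^{\sf T}wV\approx$ a deterministic block scalar matrix.*

*In (b) and (c), let $|S|/N\to\beta$ with $\beta\ell_K^2>1$.*

(b) *For continuous $f$, $\;V^{\sf T}f(B_S)V\approx\operatorname{diag}\big(\int f\,d\nu_{\beta,j}\;I_{r_j}\big)$.*

(c) *In probability, the spectral distribution of $B_S$ tends to $\mu_\beta$, and exactly $r_j$ eigenvalues tend to $\lambda_{\beta,j}$. The remaining $N-r$ eigenvalues are at most $e_\beta+o_P(1)$.*

*Proof.* (a) Write $[z_1,\dots,z_n]=C^{1/2}Z$. For a large constant $M$, the event $E=\{\|Z\|\le M\sqrt N\}$ has probability at least $1-e^{-N}$. On $E$ all spectra lie in a fixed interval, so we may assume that the functions are polynomials.

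For unit vectors $u,u'$, the quantity $u^{\sf T}V^{\sf T}wVu'$ is then bounded and $O(N^{-1/2})$-Lipschitz in $Z\in E$. Deviations of fixed size have probability exponentially small in $N$. A union bound over a $1/4$-net of size $9^r=e^{o(N)}$ gives $V^{\sf T}wV\approx{\rm E}[V^{\sf T}wV\mid E]$. By invariance of the model, this expectation commutes with $O(r_1)\times\dots\times O(r_K)$. It is therefore block scalar.

(b), (c) The compression of $B_S$ to the orthogonal complement of $V$ is a white Wishart matrix. Interlacing gives the limit $\mu_\beta$ and the bound on all but the $r$ largest eigenvalues.

Let $v$ be a column of $V_j$. In an orthonormal basis starting with $v$, the first row $g^{\sf T}$ of $[z_i]_{i\in S}$ has independent $\mathcal N(0,1+\ell_j)$ entries. It is independent of the matrix $X$ of the other rows. For $z<0$, the Schur complement formula gives
$$\big(v^{\sf T}(z-B_S)^{-1}v\big)^{-1}=z-\frac zNg^{\sf T}\Big(z-\frac{X^{\sf T}X}N\Big)^{-1}g\ \longrightarrow\ z-(1+\ell_j)(zG+\beta-1)$$
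in probability. Since $zG+\beta-1=\beta/(1-G)$, this agrees with (4). The functions $(z-x)^{-1}$, $z<0$, span a dense subspace of $C[0,M']$ for each $M'$. Together with (a), this proves (b).

Applying (b) to a bump function at $\lambda_{\beta,j}$ shows that each neighborhood of this point contains at least $r_j$ eigenvalues. Since $\sum_jr_j=r$, (c) follows. ∎

Define $F=[F_1,\dots,F_K]$ by $F_j=\pm\chi_j(B)V_j/\sqrt{\theta_{a,j}}$, with deterministic signs chosen below. Lemma 1 gives
$$F^{\sf T}F\approx I_r,\qquad BF_j\approx\lambda_{a,j}F_j,\qquad F_jF_j^{\sf T}\approx\chi_j(B).\tag{6}$$

**Lemma 2 (Subsampling).** *Let $\alpha\ell_K^2>1$. Let $\mathcal F$ be a $\sigma$-field for which $V$ and $(z_i)$ are measurable, and let $S$ be a uniform $m$-subset independent of $\mathcal F$. If $\Psi\in\mathbb R^{N\times r_j}$ is $\mathcal F$-measurable with $\|\Psi\|=O_P(1)$, then for continuous $f$,*
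$$\operatorname{tr}\Big(\Psi^{\sf T}\Big[f(B_S)-\int f\,d\sigma_j\Big]F_j\Big)=o_P(r).$$

*Proof.* It suffices to treat $Q_S=(z-B_S)^{-1}$ for $z<0$. We may work on an event of $\mathcal F$ on which $\|B\|$ and $\|\Psi\|$ are bounded.

First let $S=\{i:b_i=1\}$, with independent Bernoulli$(p)$ variables $b_i$. Put
$$Q_i=Q_{S\setminus\{i\}},\qquad d_i=z_i^{\sf T}Q_iz_i/N\le0,\qquad\psi_i=p/(1-\varepsilon d_i).$$
None of these depends on $b_i$. We have $Q_Sz_i=Q_iz_i/(1-b_id_i)$, and $(b_i-\psi_i)/(1-b_id_i)$ has mean zero over $b_i$. With $\bar Q=(z-\psi B)^{-1}$, the resolvent identity therefore gives
$${\rm E}[Q_S-\bar Q\mid\mathcal F]={\rm E}\Big[Q_S\,\frac1N\sum_i(\psi_i-\psi)z_iz_i^{\sf T}\,\bar Q\;\Big|\;\mathcal F\Big].$$
Concentration of Gaussian quadratic forms and $r=o(N)$ give $\max_i|d_i-G|\to0$ in probability. As $0<\psi_i\le1$, the right side is $\approx0$.

Changing $b_i$ changes $Q_S$ by a bounded multiple of $Q_Sz_iz_i^{\sf T}Q_S/N$. The sum over $i$ of the squared changes of $\operatorname{tr}(\Psi^{\sf T}Q_SF_j)$ is thus at most a constant times
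$$\sum_i\big(z_i^{\sf T}Q_SF_j\Psi^{\sf T}Q_Sz_i/N\big)^2\le\|B\|^2\,\|Q_SF_j\Psi^{\sf T}Q_S\|_F^2=O(r).$$
By Efron–Stein, the conditional variance is $O(r)=o(r^2)$. Also $\bar QF_j\approx F_j/(z-\psi\lambda_{a,j})$ by (6). Identity (5) concludes the Bernoulli case.

Finally, realize the Bernoulli set and the uniform $m$-set as initial segments $S_0\subset S_1$, in some order, of one random permutation. Then
$$\|(Q_{S_1}-Q_{S_0})F_j\|_F^2\le\frac{O(1)}N\sum_{i\in S_1\setminus S_0}\|z_i^{\sf T}Q_{S_0}F_j\|^2 .$$
Given $\mathcal F$, $S_0$ and $|S_1|$, the right side has mean $O(r)\,|S_1\setminus S_0|/(n-|S_0|)=o_P(r)$. ∎

Take $\Psi=F_j$ in Lemma 2. With Lemma 1(a) and exchangeability, we obtain for any deterministic $S$ of size $m$
$$F^{\sf T}f(B_S)F\approx\operatorname{diag}\Big(\int f\,d\sigma_j\;I_{r_j}\Big).\tag{7}$$

Let $P$ project on the top $r$ eigenvectors of $B_S$. Up to errors $\approx0$, both $PV_j$ and $PF_j$ take values in the $r_j$-dimensional spectral subspace near $\lambda_{\alpha,j}$. Their Gram matrices are $\approx\theta_{\alpha,j}I$ and $\approx(\theta_{\alpha,j}/\theta_{a,j})I$. By Lemma 1(a), $V_j^{\sf T}PF_j\approx$ a deterministic scalar matrix. Hence $PV_j$ and $PF_j$ are asymptotically proportional. We choose the signs of the $F_j$, which by exchangeability do not depend on $S$, so that
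$$PV_j\approx\sqrt{\theta_{a,j}}\;PF_j.\tag{8}$$

**Lemma 3 (All subsets).** *Let $w_{S,T}$ be a fixed linear combination of products of deterministic matrices of bounded norm and of matrices $f(B_S)$, $f(B_T)$. Suppose that each $f$ is Lipschitz and constant for large arguments. Then*
$$\max_{S,T}\big|\,\|w_{S,T}\|_F-\operatorname{median}\|w_{S,T}\|_F\,\big|=o_P(\sqrt r).$$

*Proof.* Let $H$ be the symmetric dilation of $[z_i]_{i\in S}/\sqrt N$. Then $f(B_S)$ is a block of $f(H^2)$, and $x\mapsto f(x^2)$ is bounded and Lipschitz. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. Thus $\|w_{S,T}\|_F$ is $O(N^{-1/2})$-Lipschitz in $Z$.

A deviation of size $t\sqrt r$ has probability at most $2e^{-c_0t^2Nr}$ for some $c_0>0$. There are $4^n$ pairs $(S,T)$, and $r\to\infty$. ∎

### 5.2. Proof of Theorem 1

Let $\Gamma'\in\mathbb R^{N\times r}$ have independent $\mathcal N(0,1/N)$ entries. Then $V'=\Gamma'|\Gamma'|^{-1}$ is uniform and $V'\approx\Gamma'$. Draw $z_1,\dots,z_n$ from the model with parameter $V'$, and draw an independent uniform $m$-subset $S$. We apply Section 5.1 with $V'$ in place of $V$.

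The vectors $z_i$ will be the observed sample, and $V'$ is only a decoy. We shall construct $V$ on the same space so that
$$(S,z_S,V)\ \text{ has the same law as }\ (S,z_S,V').\tag{9}$$
Given $V$ and a clean sample, the adversary draws $S$ and keeps the samples indexed by $S$. The others are drawn from the conditional law of $z_{S^c}$ given $(S,z_S,V)$. By (9), this reproduces the joint law that we construct. Part 1 of the theorem follows.

We need some notation. Let $P^\perp=I-P$, and let $\mathcal G$ be generated by $(S,z_S,P\Gamma')$. For functions $f=(f_j)$, let $f\star Y$ have blocks $f_j(B_S)P^\perp Y_j$. The letter $\Xi$ denotes an independent copy of $\Gamma'$.

Write $Y\simeq Y'$ if the expected transport distance between their conditional laws given $\mathcal G$ tends to zero, for the cost $\min(1,\|Y-Y'\|_F/\sqrt r)$. This relation is transitive. Optimal couplings can be chosen measurably and glued (Villani, 2009, Chapter 1 and Corollary 5.22).

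**Step 1: $P^\perp\Gamma'\simeq k\star\Xi$.** Given $(S,z_S)$, the log-density of $\Gamma'$ is, up to a constant,
$$-\frac N2\|\Gamma'\|_F^2+\frac N2\sum_j\frac{\ell_j}{1+\ell_j}\operatorname{tr}(V_j'^{\sf T}B_SV_j').\tag{10}$$
Take $\zeta_N\to0$ slowly. Let $\mathcal W$ be the set of matrices $W=P^\perp W$ such that
$$\Big\|W^{\sf T}B_S^{\,i}W-\operatorname{diag}\Big(\int x^ik_j^2\,d\mu_\alpha\;I_{r_j}\Big)\Big\|\le\zeta_N,\qquad i=0,1.$$
By Lemma 1, $P^\perp\Gamma'\in\mathcal W$ with probability tending to one. The same holds for $k\star\Xi$, by Lemma 1(c) and $r=o(N)$. Both conditional probabilities given $\mathcal G$ are therefore $1-o_P(1)$.

Fix $P\Gamma'$ and let $P^\perp\Gamma'$ range over $\mathcal W$. On an event of $\mathcal G$ of probability tending to one, $\Gamma'^{\sf T}\Gamma'$ stays within $o(1)$ of $I_r$. Likewise $\Gamma'^{\sf T}B_S\Gamma'$ stays within $o(1)$ of a fixed bounded matrix. So (10) varies by $o(Nr)$ over $\mathcal W$.

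The log-density of $k\star\Xi$ is, up to a constant,
$$-\frac N2\sum_j\frac{\ell_j}{1+\ell_j}\operatorname{tr}\big(W_j^{\sf T}(\lambda_{\alpha,j}-\min(B_S,e_\alpha))W_j\big).$$
By Lemma 1(c), it also varies by $o(Nr)$ over $\mathcal W$.

Consequently, the law of $P^\perp\Gamma'$ given $\mathcal G$, conditioned on $\mathcal W$, has density at most $e^{o(Nr)}$ with respect to the law of $k\star\Xi$. The latter is Gaussian with covariance $O(1/N)$. Talagrand's inequality bounds the squared distance $W_2^2$ by $o(r)$, which proves the claim.

**Step 2: $P^\perp F\simeq(qk)\star\Xi$.** With $\Lambda=\operatorname{diag}((\sqrt{1+\ell_j}-1)I_{r_j})$, we have
$$B=B_S+\frac1N(I+V'\Lambda V'^{\sf T})\,Z_0Z_0^{\sf T}\,(I+V'\Lambda V'^{\sf T}),\tag{11}$$
where $Z_0$ is standard Gaussian and independent of $(S,z_S,\Gamma')$.

Partition $[0,e_\alpha]$ into finitely many intervals $\mathcal I$ of length at most $\zeta$. Let $P_{\mathcal I}$ be the corresponding spectral projections of $\min(B_S,e_\alpha)$ within the range of $P^\perp$. Replace $B_S$ on the range of each $P_{\mathcal I}$ by the midpoint of $\mathcal I$, and call the result $\tilde B_S$. Let $\tilde k_j$ be the corresponding step function.

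Use the coupling of Step 1, chosen independently of $Z_0$, to set $\tilde V=P\Gamma'+\tilde k\star\Xi$. Define $\tilde B$ by (11) and $\tilde F$ by the formula for $F$, with $(\tilde B_S,\tilde V)$ in place of $(B_S,V')$. Then
$$\|\tilde B_S-B_S\|\le\zeta+o_P(1),\qquad\|\tilde V-V'\|_F\le(O(\zeta)+o_P(1))\sqrt r .$$
All spectral norms are bounded by a fixed constant with probability tending to one.

Approximate $\chi_j$ uniformly by a polynomial and telescope the difference $\tilde F-F$. Each term contains one of the two small differences and ends with a matrix having at most $r$ columns. Hence
$$\|\tilde F-F\|_F\le(o_\zeta(1)+o_P(1))\sqrt r,\tag{12}$$
where $o_\zeta(1)$ is deterministic and tends to zero with $\zeta$.

Given $\mathcal G$, the law of $\tilde F$ is invariant under independent rotations of the ranges of the $P_{\mathcal I}$. Indeed, these rotations fix $\tilde B_S$ and $P\Gamma'$, and they preserve the laws of $\tilde k\star\Xi$ and $Z_0$.

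Intervals with $\mu_\alpha(\mathcal I)=0$ contribute $o_P(\sqrt r)$ to both $F$ and $\Xi$ in Frobenius norm, so by (12) they can be ignored. For the others, $P_{\mathcal I}$ has rank $(\mu_\alpha(\mathcal I)+o_P(1))N\gg r$. By invariance, the family $(P_{\mathcal I}\tilde F)$ has the same conditional law as $(H_{\mathcal I}|P_{\mathcal I}\tilde F|)$, where the $H_{\mathcal I}$ are independent uniform $r$-frames in these ranges. With a fresh $\Xi$, we can take
$$H_{\mathcal I}=P_{\mathcal I}\Xi\,|P_{\mathcal I}\Xi|^{-1}\approx P_{\mathcal I}\Xi/\sqrt{\mu_\alpha(\mathcal I)} .$$

The Araki–Yamagami inequality gives
$$\sum_{\mathcal I}\big\||P_{\mathcal I}\tilde F|-|P_{\mathcal I}F|\big\|_F^2\le2\|\tilde F-F\|_F^2 .$$
The interior endpoints of the partition are not atoms of $\sigma_j$, so (7) gives $|P_{\mathcal I}F|\approx\operatorname{diag}(\sqrt{\sigma_j(\mathcal I)}\,I_{r_j})$. Finally, $\sqrt{\sigma_j(\mathcal I)/\mu_\alpha(\mathcal I)}=q_jk_j+O(\zeta)$ on $\mathcal I$. Letting $N\to\infty$ and then $\zeta\to0$ proves the claim.

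**Step 3: construction of $V$.** Put $\kappa_j=\min(1,\theta_{\alpha,j}/J_j)$. With a fresh $\Xi$, define
$$Y_j=P\Gamma_j'-\kappa_j\,q_j(B_S)^{-1}P^\perp F_j+\sqrt{1-\kappa_j^2}\;k_j(B_S)P^\perp\Xi_j .$$
Steps 2 and 1 give $P^\perp Y\simeq k\star\Xi\simeq P^\perp\Gamma'$. After enlarging the space, there is therefore a matrix $\Gamma$ with the same conditional law as $\Gamma'$ given $\mathcal G$, such that $\|\Gamma-Y\|_F=o_P(\sqrt r)$. Set $V=\Gamma|\Gamma|^{-1}$. Then (9) holds exactly, and
$$\|V-Y\|_F=o_P(\sqrt r).\tag{13}$$

**Step 4: the lower bounds.** Let $\tilde h_j$ be continuous, equal to $-\kappa_j/q_j$ on $[0,e_\alpha]$ and to $\sqrt{\theta_{a,j}}$ at $\lambda_{\alpha,1},\dots,\lambda_{\alpha,K}$. Then
$$\int\tilde h_j\,d\sigma_j=\frac{\theta_{\alpha,j}-\kappa_jJ_j}{\sqrt{\theta_{a,j}}}=\gamma_j .$$
By (8), $Y_j\approx\gamma_jF_j+R_j$, where
$$R_j=(\tilde h_j(B_S)-\gamma_j)F_j+\sqrt{1-\kappa_j^2}\;k_j(B_S)P^\perp\Xi_j .$$

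Let $\mathcal F$ be generated by $\Gamma'$, the whole sample and any randomness of the estimator. Let $R'$ be the copy of $R$ obtained from an independent pair $(S',\Xi')$. We claim that $R^{\sf T}R'\approx0$.

The terms containing $\Xi$ or $\Xi'$ have norm $O_P(\sqrt{r/N})$. By Lemma 1(a), applied given $(V',S,S')$, the remaining term is asymptotically block scalar. Its diagonal blocks have trace $o_P(r)$ by Lemma 2, applied with $S'$ added to $\mathcal F$. This proves the claim.

Let $\bar R=R\,1_{\{\|R\|\le M\}}$, with $M$ a constant such that $\bar R=R$ with probability tending to one. Put $\Omega={\rm E}[\bar R\bar R^{\sf T}\mid\mathcal F]$. Then
$${\rm E}\|\Omega\|_F^2={\rm E}\|\bar R^{\sf T}\bar R'\|_F^2=o(r).$$
Let $\Phi$ be symmetric and $\mathcal F$-measurable, with $\|\Phi\|=O(1)$ and $\|\Phi\|_F^2=O(r)$. We have
$${\rm E}[\|\Phi\bar R\|_F^2\mid\mathcal F]\le\|\Phi^2\|_F\|\Omega\|_F=o_P(r).$$
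Together with (13), this yields
$$\operatorname{tr}(\Phi V_jV_j^{\sf T})=\gamma_j^2\operatorname{tr}(\Phi F_jF_j^{\sf T})+o_P(r).\tag{14}$$
Taking $\Phi=\tilde\Pi$ proves part 3.

For part 2, let $\Phi$ be the Frobenius projection of $\tilde C-I$ on the convex set
$$\mathcal K=\{\Phi:0\preceq\Phi\preceq\ell_1I,\ \operatorname{tr}\Phi\le\ell_1r\},$$
which contains $C-I$. Put $\Theta=\sum_j\ell_j\gamma_j^2F_jF_j^{\sf T}$. By (14) and (6),
$$
\begin{aligned}
rL(\tilde C)&\ge\|C-I\|_F^2-2\operatorname{tr}(\Phi\Theta)+\|\Phi\|_F^2+o_P(r)\\
&\ge\|C-I\|_F^2-\|\Theta\|_F^2+o_P(r)=rD(c,\varepsilon)+o_P(r).\qquad∎
\end{aligned}
$$

### 5.3. Proof of Theorem 2

Only the indices $j$ with $\gamma_j>0$ enter the last sum in $\hat D$, so we consider only these. Choose Lipschitz minorants $g_j\le1/h_j$ and $f_j\le h_j$, with equality outside small neighborhoods of the endpoints of $U_j$. By (3),
$$\int g_j\,d\nu_{\alpha,j}=\int f_j\,d\sigma_j=\gamma_j .$$

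Let $A_S^\circ$ and $A^\circ$ be formed from the clean samples. We claim that, uniformly over $|S|=m$,
$$n_+(h_j(A_S^\circ))\le r_j+o_P(r),\qquad\|V_j^{\sf T}g_j(A_S^\circ)V_j-\gamma_jI\|_F=o_P(\sqrt r),\tag{15}$$
$$\|\eta(A^\circ)\|_F^2=\sum_jr_j\ell_j^2\gamma_j^4+o_P(r),\qquad\operatorname{tr}\big(\eta(A^\circ)\chi_j(A^\circ)f_j(A_S^\circ)\big)=r_j\ell_j\gamma_j^3+o_P(r).\tag{16}$$

With $B$ in place of $A^\circ$ and one fixed $S$, these statements follow from Lemma 1, (6) and (7). Lemma 3 makes them uniform in $S$. For this, bound the eigenvalue count by $\|\varphi(B_S)\|_F^2$, where $\varphi$ is a bump function equal to $1$ near $U_j$. Treat the trace by polarization, and truncate $\eta$ beyond a bound for $\|B\|$.

To pass to $A^\circ$, note that $\max_i|\|z_i\|^2/N-1|=o_P(1)$. Hence $\max_S\|A_S^\circ-B_S\|=o_P(1)$, and the same holds after applying a continuous function. The eigenvalue counts transfer by Weyl's inequality. Each of the other expressions contains a factor of rank $O_P(r)$, namely $V_j$ or a function supported away from the bulk. So they transfer too.

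Part 2 follows from (16), since $h_j\ge f_j$ and $\eta\chi_j\ge0$.

For part 1, let $S$ consist of $m$ uncorrupted indices, so that $A_S=A_S^\circ$. Put $H=h_j(A_S)$, which is invertible, and fix $0<\gamma'<\gamma_j$. Computing the inertia of
$$\begin{pmatrix}H&V_j\\V_j^{\sf T}&\gamma'I\end{pmatrix}$$
through its two Schur complements gives
$$n_+\big(H-V_jV_j^{\sf T}/\gamma'\big)=n_+(H)-r_j+n_+\big(\gamma'I-V_j^{\sf T}H^{-1}V_j\big).$$
Since $H^{-1}\succeq g_j(A_S)$, (15) shows that the right side is $o_P(r)$. The positive eigenvalues counted on the left are at most $1$.

The matrix $\Phi_j=\eta(A)\chi_j(A)$ is nonnegative and has bounded norm, whatever the outliers are. Therefore
$$\operatorname{tr}(\Phi_jV_jV_j^{\sf T})\ge\gamma'\operatorname{tr}(\Phi_jH)-o_P(r).$$
Also $\operatorname{tr}(\Phi_jH)\le\|\Phi_j\|\,n_+(H)=O_P(r)$, so we may let $\gamma'\uparrow\gamma_j$. As $\eta(A)\succeq\Phi_j$,
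$$\operatorname{tr}(\eta(A)V_jV_j^{\sf T})\ge\gamma_j\min_{|S'|=m}\operatorname{tr}(\Phi_jh_j(A_{S'}))-o_P(r).$$
The same inequality is trivial when $\gamma_j=0$. Expanding the square in $L(\hat C)$ now gives $L(\hat C)\le\hat D+o_P(1)$.

The error terms depend only on $V$ and $(z_i)$, and their laws do not depend on $V$. This gives the stated uniformity. ∎

### 5.4. Proof of Proposition 1

The lower bound follows from Theorem 1.

For the upper bound, put $c_1=c/(1-\varepsilon)$ and $\varepsilon_1=\varepsilon/(1-\varepsilon)$. For each $T$ of size $m$, form $(\hat C_T,\hat D_T)$ from $(x_i)_{i\in T}$, with $(m,\,2m-n,\,c_1,\,\varepsilon_1)$ in place of $(n,m,c,\varepsilon)$. The condition of Theorem 2 becomes $(1-2\varepsilon)\ell_K^2>c$.

Lemma 3 covers all pairs of subsets of the $n$ clean samples. Thus (15) and (16), with the new parameters, hold simultaneously for all $S\subset T$ of sizes $2m-n$ and $m$.

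Every $T$ contains at least $2m-n$ uncorrupted indices. The argument of Section 5.3 therefore gives $L(\hat C_T)\le\hat D_T+o_P(1)$ for all $T$ at once. At least one $T$ is entirely uncorrupted, and it satisfies $\hat D_T\le D(c_1,\varepsilon_1)+o_P(1)$.

Select the $T$ that minimizes $\hat D_T$, and project $\hat C_T$ on $I+\mathcal K$. The loss is now bounded, so the bound in probability gives the bound in expectation.

Finally, $\Delta/\theta_a=\varepsilon(a\ell+1)$. For fixed $\ell^2>c$, formula (1) gives
$$\gamma=\sqrt{\theta_a}-\sqrt{\varepsilon(a\ell+1)}\,\Big(1+\frac1\ell\Big)\int\frac{\mu_a(dx)}{(\lambda_a-x)^{3/2}}+O(\varepsilon).$$
Replacing $(c,\varepsilon)$ by $(c_1,\varepsilon_1)$ changes this by $O(\varepsilon)$. Substitution in $D$ gives the expansion. ∎

### 5.5. Proof of Theorem 3

Write $\delta=\ell^2/c-1$ and $\delta'=\alpha\ell^2-1=\delta-\varepsilon-\varepsilon\delta$. We first estimate (1) as $\delta\to0$, uniformly over those $\varepsilon$ for which $\delta'>0$. In particular $\varepsilon<\delta$. The estimates are locally uniform in $c$.

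Put
$$d_1=\lambda_\alpha-e_\alpha=(\sqrt{1+\delta'}-1)^2/\ell,\qquad d_2=d_1+\Delta=d_1+\varepsilon\delta/\ell .$$
Considering separately $\varepsilon\ge\delta/4$ and $\varepsilon<\delta/4$ shows that $d_2\asymp\delta^2$.

The density of $\mu_\alpha$ at $e_\alpha-u$ is $\alpha^{1/4}\sqrt u\,(1+O(u))/(\pi e_\alpha)$. In the integral of $(u+d_1)^{-1}(u+d_2)^{-1/2}$ against $\mu_\alpha$, the range $u\le d_2$ contributes $O(1)$. So does any range bounded away from the edge. In between, the integrand times the density equals $\alpha^{1/4}(\pi e_\alpha u)^{-1}(1+O(u+d_2/u))$. Hence
$$\int\frac{\mu_\alpha(dx)}{(\lambda_\alpha-x)\sqrt{\lambda_\alpha+\Delta-x}}=\frac{2\alpha^{1/4}}{\pi e_\alpha}\log\frac1\delta+O(1).$$
Since $\ell\to\sqrt c$ and $\alpha\to1/c$,
$$\theta_\alpha=\frac{(1+o(1))\,\delta'}{1+\sqrt c},\qquad J=\frac{(2/\pi+o(1))\sqrt{\varepsilon\delta}\,\log(1/\delta)}{1+\sqrt c}.\tag{17}$$

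*Below the threshold.* The estimator $I_N$ gives $\mathcal R_N\le\ell^2$, so only a lower bound is needed.

Suppose first that $\delta'>0$. Then $\varepsilon<\delta\le(4/\pi^2-t)\,\varepsilon\log^2(1/\varepsilon)$, so $\log(1/\delta)\sim\log(1/\varepsilon)$. By (17), $\theta_\alpha<J$ for small $\varepsilon$. Thus $\gamma=0$, and Theorem 1 gives $\mathcal R_N\to\ell^2$.

If $\delta'\le0$, put $c_2=(1-\varepsilon)\ell^2\le c$. Take $\varepsilon_2<\varepsilon$ close enough to $\varepsilon$ that $\gamma=0$ at $(c_2,\varepsilon_2)$, which (2) allows. The adversary simulates the contamination of Theorem 1 with these parameters on $\max(n,\lceil N/c_2\rceil)$ samples, and reports the first $n$.

The replaced indices are uniformly distributed. With probability tending to one, at most $n-m$ reported samples are therefore replaced. Otherwise the adversary reports the clean sample. Theorem 1 again gives $\mathcal R_N\to\ell^2$.

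*Above the threshold.* For small $\varepsilon$ we have $(1-2\varepsilon)\ell^2>c$. By Proposition 1, it suffices to show that $\gamma>0$ at $(c_1,\varepsilon_1)$. The gap for these parameters is $\delta_1=\delta-\varepsilon-\varepsilon\delta$. For small $\varepsilon$ it satisfies
$$\delta_1\ge(4/\pi^2+t/2)\,\varepsilon_1\log^2(1/\varepsilon_1).$$

The function $u\mapsto\sqrt u/\log(1/u)$ increases on $(0,1)$. So there is $t'>0$ such that, for small $\varepsilon$ and $\delta_1<1$,
$$\sqrt{\delta_1/\varepsilon_1}\ge(2/\pi+t')\log(1/\delta_1).$$
Also $\varepsilon_1/\delta_1\to0$ uniformly. By (17), $\gamma>0$ whenever $\delta_1\le\delta_0$, for some $\delta_0=\delta_0(c,t)>0$.

For $\delta_1\ge\delta_0$, the overlap $\theta_\alpha$ at $(c_1,\varepsilon_1)$ is bounded away from zero, while
$$J^2\le\frac\Delta{d_1}=\frac{\varepsilon_1\delta_1}{\big(\sqrt{(1-\varepsilon_1)(1+\delta_1)}-1\big)^2}=O(\varepsilon)$$
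uniformly. Hence $\gamma>0$ in this range too. ∎
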